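\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\dl}{\underline{\delta}}
\newcommand{\du}{\overline{\delta}}

\title{Optimum Modulo Noise for Private Discrete Queries:\\
Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kadam, Scaglione, Ravi, Peisert, Lunghino and Shumavon design modulo additive noise through a Mixed Integer Linear Program (MILP) and state two theorems that give its minimum error rate in closed form. Their arguments follow the optimizer from region to region as $\delta$ grows. This paper fixes $\delta$ and bounds an arbitrary feasible distribution in one pass over its entries. For the Single Distance neighborhood, this proves their theorem in full in two paragraphs. Their Bounded Difference theorem is false as printed: one of the distributions it prescribes exceeds the privacy budget. Under the same hypothesis, and for all $\epsilon$ and $\delta$, we prove a corrected theorem that expresses the optimum by a single formula. We also determine exactly when the printed error curve is right.
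\end{abstract}

\noindent\textbf{Keywords:} Differential Privacy; Modulo Addition; Staircase Distribution; MILP; Error Rate

\section*{Nomenclature}
\begin{tabular}{@{}ll@{}}
$f$, $f^\star$ & A noise distribution, an optimal one\\
$\mathcal M$ & Set of shifts between neighboring answers\\
$s_S$, $W_S$, $Z_S$ & Staircase indexed by $S$, its cost, its total mass\\
DP, PDP & Differential Privacy, Probabilistic Differential Privacy\\
SD, BD & Single Distance, Bounded Difference\\
PMF & Probability Mass Function
\end{tabular}

\section{Introduction}
A query with answers in $\{0,\dots,n\}$ can be privatized, without leaving its range, by adding noise modulo $n+1$. The released answer is correct exactly when the noise is zero. Minimizing the error rate therefore means placing as much mass at zero as privacy permits.

Kadam et al.~\cite{K} formulate this task as a MILP. Their main analytical results solve it for the SD neighborhood \cite[Theorem~2]{K} and for the BD neighborhood \cite[Theorem~3]{K}. We give a direct treatment of both. The second statement has counterexamples, so in that case we prove a corrected version.

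\subsection{Literature review}
The proofs in~\cite{K} first settle $\delta=0$, using an ordering lemma in the SD case. They then describe which constraint gives way next as $\delta$ increases, and how groups of equal masses split and merge. The SD distributions below, and the idea of shortening a BD step by one point, come from that work. We know of no other proof of its two theorems and of no earlier correction.

Multiplying privacy inequalities along a path and summing the resulting bounds is a standard technique. It gives the utility bounds of Alvim et al.~\cite{A} for pure DP, and it is used in~\cite{K} for $\delta=0$. Geng and Viswanath~\cite{GV} established the optimality of staircase noise for pure DP. For ordinary $(\epsilon,\delta)$-DP, integer noise is studied in~\cite{GV2,SAC}, and Rassouli and Varasteh~\cite{RV} find the least worst-case error probability of a counting query by propagating tight constraints. These problems have convex feasible sets. The problem in~\cite{K} does not, because a point that violates a likelihood ratio bound is charged its entire mass.

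Our two lemmas adapt familiar devices. Lemma~\ref{lem:fill} is a form of water-filling, and Lemma~\ref{lem:exchange} uses the greedy digit of R\'enyi's expansions in a non-integer base~\cite{R}.

\subsection{Paper contributions}
\begin{itemize}
\item \textbf{The SD theorem in full:} A single inequality proves optimality in every flat and linear region, including $\delta=0$ (Theorem~\ref{thm:SD}).
\item \textbf{A corrected BD theorem:} Under the hypothesis of~\cite{K}, the optimum of the MILP is a maximum over subsets of shortened steps (Theorem~\ref{thm:BD}). The proof uses no ordering of the masses and no analysis of transitions between regions.
\item \textbf{The extent of the correction:} Corollary~\ref{cor:printed} recovers the valid cases of the printed BD curve. Section~\ref{sec:num} gives counterexamples that can be checked by hand.
\end{itemize}
None of the proofs relies on an outside result.

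\subsection{Notation}
We write $[n]=\{0,\dots,n\}$ and $[n]_+=\{1,\dots,n\}$. Arguments of functions on $[n]$ are reduced modulo $n+1$. Throughout, $\epsilon>0$, $\delta\in[0,1]$, and
\[
t=e^{-\epsilon},\qquad \xi_a=1+t+\dots+t^{a-1}.
\]

\section{Preliminaries}
Let $\mathcal M\subseteq[n]_+$ be the set of differences between the answers on neighboring datasets. As in~\cite{K}, it need not be symmetric. The SD neighborhood is $\mathcal M=\{\hat\mu\}$, and the BD neighborhood is $\mathcal M=[\bar\mu]_+$. A noise PMF $f$ on $[n]$ has error rate $1-f(0)$.

\begin{defn}[\textbf{PDP}~\cite{M}, in the form used in~\cite{K}]\label{def:PDP}
A point $\eta$ \emph{violates} the shift $\mu$ if $f(\eta)>e^\epsilon f(\eta+\mu)$. The PMF $f$ is $(\epsilon,\delta)$-PDP if, for each $\mu\in\mathcal M$, the points violating $\mu$ have total mass at most $\delta$.
\end{defn}

\section{Optimal Additive Noise}
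\subsection{The Optimization Problem}
The MILP of \cite[Section~3.1]{K}, with the error rate as its cost, maximizes $f(0)$ over PMFs $f$, reals $y_\eta\in[0,1]$ and indicators $u_\mu(\eta)\in\{0,1\}$. It requires $\sum_\eta y_\eta\le\delta$ and, for all $\eta\in[n]$ and $\mu\in\mathcal M$,
\begin{subequations}\label{eq:MILP}
\begin{gather}
y_\eta\le u_\mu(\eta),\qquad |f(\eta)-y_\eta|\le 1-u_\mu(\eta),\\
-e^\epsilon\bigl(1-u_\mu(\eta)\bigr)\le f(\eta)-e^\epsilon f(\eta+\mu)\le u_\mu(\eta).
\end{gather}
\end{subequations}
The closed forms in~\cite{K} are presented as solutions of this program, and the words \emph{feasible} and \emph{optimal} will refer to it. The auxiliary variables are easily removed.

\begin{defn}[\textbf{Marking}]
A \emph{marking} of $g:[n]\to[0,\infty)$ is a set $U\subseteq[n]$ such that, for all $\mu\in\mathcal M$,
\begin{equation}\label{eq:mark}
g(\eta+\mu)\le t\,g(\eta)\quad(\eta\in U),\qquad
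g(\eta+\mu)\ge t\,g(\eta)\quad(\eta\notin U).
\end{equation}
Its \emph{cost} is $\sum_{\eta\in U}g(\eta)$.
\end{defn}

A PMF is feasible if and only if it has a marking of cost at most $\delta$. Indeed, \eqref{eq:MILP} forces $y_\eta=u_\mu(\eta)f(\eta)$ for every $\mu$, and $U=\{\eta:y_\eta>0\}$ is then such a marking. Conversely, take $u_\mu=\mathbf 1_U$ and $y=f\mathbf 1_U$.

Every violating point must be marked, so feasibility implies PDP. For SD the two conditions are equivalent, since the violating points form a marking. For BD feasibility is more restrictive, as Section~\ref{sec:num} shows.

The next lemma spares us from normalizing our constructions.

\begin{lem}\label{lem:fill}
Let $g\ge0$ have total mass at most $1$ and a marking of cost at most $\delta$. Choose $\lambda\ge0$ so that $f=\max\{g,\lambda\}$ has total mass $1$. Then $f$, called the \emph{filling} of $g$, is feasible.
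\end{lem}
\begin{proof}
See Appendix~\ref{app:fill}.
\end{proof}

\subsection{Analytical Solutions}
\subsubsection{PMF for the SD neighborhood}
Let $\nu+1=(n+1)/\gcd(n+1,\hat\mu)$, so that $0,\hat\mu,\dots,\nu\hat\mu$ are the distinct multiples of $\hat\mu$. Write $f_h=f(h\hat\mu)$. Set $\dl_0=0$, $\du_\nu=1$, and
\[
\dl_k=\frac{t^{\nu-k}}{\xi_{\nu-k+1}}\quad(k\in[\nu]_+),\qquad
\du_k=\frac{t^{\nu-k-1}}{\xi_{\nu-k+1}}\quad(k\in[\nu-1]).
\]

\begin{thm}[{\cite[Theorem~2]{K}}]\label{thm:SD}
Let $k\in[\nu]$ and $a=\nu-k$. The following PMFs, with all unlisted masses zero, are optimal and satisfy $f^\star_0\ge\dots\ge f^\star_\nu$.

\smallskip\noindent\textbf{(a)} In the flat region $\dl_k\le\delta\le\du_k$,
\[
f^\star_h=t^h/\xi_{a+1}\quad(0\le h\le a).
\]
\textbf{(b)} In the linear region $\du_{k-1}<\delta\le\dl_k$, where $k\ge1$,
\[
f^\star_h=\delta t^{h-a}\quad(0\le h\le a),\qquad
f^\star_h=\frac{t^{h-a-1}}{\xi_k}\Bigl(1-\frac{\delta}{\dl_k}\Bigr)\quad(a<h\le\nu).
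\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:SD}.
\end{proof}

These regions cover $[0,1]$, so the minimum error rate is piecewise linear in $\delta$. The case displayed in~\cite{K} is the coprime one, $\nu=n$.

\subsubsection{PMF for the BD neighborhood}
Write $m=\bar\mu$ and $n=bm+r$ with $b\ge1$ and $0\le r<m$. As in \cite[Theorem~3]{K}, we assume that $b+r<m$. For $S\subseteq[b]_+$ define
\begin{equation}\label{eq:WZ}
W_S=\sum_{i\in S}t^i,\qquad
Z_S=1+m\sum_{i=1}^b t^i+(r+|S|)\,t^{b+1}-tW_S.
\end{equation}
Inserting $i$ into $S$ lowers $Z_S$ by $t^{i+1}-t^{b+1}$. In particular, the element $b$ has no effect on $Z_S$.

For $S\subseteq[b-1]_+$, cut $[n]$ into consecutive steps numbered $0,\dots,b+1$, with lengths
\[
\ell_0=1,\qquad \ell_{i+1}=m-\mathbf 1_S(i)\quad(0\le i<b),\qquad \ell_{b+1}=r+|S|.
\]
The \emph{staircase} $s_S$ takes the value $t^i$ on step $i$. Its total mass is $Z_S$, and we will see that it has a marking of cost $W_S$.

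The following lemma converts spare budget $E$ into a saving of mass. It is used only when $\epsilon<\ln2$.

\begin{lem}\label{lem:exchange}
Let $t>1/2$, $S\subseteq[b]_+$, $E\ge0$ and $W_S+E<1$. Then some $T\subseteq[b]_+$ satisfies
\[
W_T\le W_S+E,\qquad Z_T\le Z_S+t^{b+1}-t^2E.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:exchange}.
\end{proof}

\begin{thm}\label{thm:BD}
Let $b+r<m$. For every $\epsilon>0$ and $\delta\in[0,1]$,
\begin{equation}\label{eq:BD}
f^\star(0)=\max\Bigl\{\delta,\ \max_{S\subseteq[b-1]_+}p_S\Bigr\},
\qquad p_S=\min\Bigl\{\frac1{Z_S},\frac{\delta}{W_S}\Bigr\},
\end{equation}
where $p_\emptyset=1/Z_\emptyset$. An optimal PMF is the filling of $\delta\mathbf 1_{\{0\}}$ or of $p_Ss_S$, according to which term attains the maximum.
\end{thm}
\begin{proof}
See Appendix~\ref{app:BD}.
\end{proof}

The regions can be listed explicitly when
\begin{equation}\label{eq:order}
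t+t^2+\dots+t^{b-1}\le1,
\end{equation}
which holds for all $\epsilon\ge\ln2$. Order the subsets of $[b-1]_+$ as binary numbers, with the element $1$ as the most significant digit. Let $S^+$ be the successor of $S$. For the last set, $S=[b-1]_+$, interpret $W_{S^+}$ as $1$.

\begin{cor}\label{cor:regions}
Assume \eqref{eq:order}. For each of the $2^{b-1}$ sets $S$, the PMF $s_S/Z_S$ is optimal when $W_S/Z_S\le\delta\le W_{S^+}/Z_S$. From there until the next such interval, or until $\delta=1$ for the last set, $f^\star(0)=\delta/W_{S^+}$.
\end{cor}
\begin{proof}
The set $S^+$ is obtained by inserting the largest missing element $a$ and deleting $a+1,\dots,b-1$. By \eqref{eq:order}, $W$ strictly increases and stays at most $1$. Also, $Z$ strictly decreases: either $|S^+|\le|S|$, or the only change is the insertion of $b-1$. Splitting the maximum in \eqref{eq:BD} after $S$ gives
\begin{equation}\label{eq:split}
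f^\star(0)\le\max\{1/Z_S,\ \delta/W_{S^+}\}.
\end{equation}
The right side equals $p_S$ on the first interval. On the second it equals $p_{S^+}$, or $\delta$ for the last set.
\end{proof}

We now compare this with \cite[Theorem~3]{K}. The step lengths printed there correspond to the sets
\[
S_{h,j}=\{b-h,\dots,b-1\}\setminus\{b-h+j\},\qquad 0\le j\le h\le b-1,
\]
where $S_{h,0}=S_{h-1,h-1}$ for $h\ge1$. With $Z_{h,j}=Z_{S_{h,j}}$, the printed thresholds are\footnote{Two expressions for the normalizing constant appear in~\cite{K}. We use the first, $\sum_i\ell_it^i$. The second differs from it when $j=h$.}
\[
\dl_{h,j}=\frac{t^{b-h}\xi_j}{Z_{h,j}},\qquad
\du_{h,j}=\frac{t^{b-h}\xi_{j+1}}{Z_{h,j}}\quad(j<h),\qquad
\du_{h,h}=\frac{t^{b-h-1}}{Z_{h,h}}.
\]
The printed curve $f^\star(0)$ starts with the value $1/Z_\emptyset$ on $[0,\du_{0,0}]$. For $1\le j\le h\le b-1$, it continues with
\begin{itemize}
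\item[(a)] $1/Z_{h,j}$ on $[\dl_{h,j},\du_{h,j}]$, attained by $s_{S_{h,j}}/Z_{h,j}$;
\item[(b)] $\delta/(t^{b-h}\xi_j)$ on $(\du_{h,j-1},\dl_{h,j}]$;
\item[(c)] $\delta$ on $(\du_{b-1,b-1},1]$, attained with mass $(1-\delta)/n$ at every nonzero point.
\end{itemize}

\begin{cor}\label{cor:printed}
Claim (c) always holds. Under \eqref{eq:order}, claims (a) and (b) hold for $j\ge h-1$, and (a) holds for every $j$ once its left endpoint is replaced by $W_{S_{h,j}}/Z_{h,j}$. The whole printed curve is correct if and only if $b\le3$ and \eqref{eq:order} holds.
\end{cor}
\begin{proof}
We have $\du_{b-1,b-1}=\max_S1/Z_S\ge1/(n+1)$, so Theorem~\ref{thm:BD} gives (c).

Assume \eqref{eq:order}. For $j<h$ we have $S_{h,j}^+=\{b-h,\dots,b-h+j\}$. Hence every $\du_{h,j}$ is the right endpoint given by Corollary~\ref{cor:regions}. If $j\ge h-1$, then $S_{h,j}=S_{h,j-1}^+$ and $W_{S_{h,j}}=t^{b-h}\xi_j$, which gives (a) and (b). This covers all pairs when $b\le3$. When $b\ge4$, the set $S_{3,1}=\{b-3,b-1\}$ has $W_{S_{3,1}}>t^{b-3}$. Applying \eqref{eq:split} to its predecessor gives $f^\star(0)<1/Z_{3,1}$ at $\delta=\dl_{3,1}$, contradicting (a).

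If \eqref{eq:order} fails, then $b\ge3$. At $\delta=\du_{b-1,b-2}$ we get $f^\star(0)\ge\delta>1/Z_{b-1,b-2}$, again contradicting (a).
\end{proof}

\begin{rem}
For (b), the construction in~\cite{K} scales $s_{S_{h,j}}$ and puts the leftover mass on the first point of step $i=b-h+j+1$. That point stays below step $i-1$, because $Z_{h,j-1}-Z_{h,j}=t^{i-1}-t^i$. For $j=h$ the marking in Appendix~\ref{app:BD} remains valid, so this PMF is also optimal under \eqref{eq:order}. For $j<h$, step $i$ has length $m$. Any positive leftover then violates the shift $m$, in addition to $j$ violations that already have total mass $\delta$. Filling avoids this problem.
\end{rem}

\section{Numerical Results}\label{sec:num}
Both examples use $\epsilon=\ln2$ and satisfy $b+r<m$. All values are exact.

First take $n=20$ and $m=5$, so that $b=4$ and $r=0$. For $(h,j)=(3,1)$, \cite[Theorem~3]{K} prescribes steps of lengths $(1,5,4,5,4,2)$ and heights $(32,16,8,4,2,1)/174$ throughout $16/174\le\delta\le24/174$. This interval contains $\delta=0.1$. However,
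\[
f(5)=\tfrac{16}{174}>2f(10)=\tfrac{8}{174},\qquad
f(14)=\tfrac{4}{174}>2f(19)=\tfrac{2}{174}.
\]
The shift $5$ is violated with probability $20/174>0.1$. The prescribed PMF therefore satisfies neither the MILP nor Definition~\ref{def:PDP}. Table~\ref{tab} shows that the optimum at $\delta=0.1$ is $32/175$, attained by a staircase missing from the printed list.

\begin{table}[ht]
\centering
\caption{Flat regions for $n=20$, $m=5$, $\epsilon=\ln2$.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
$S$ & $(\ell_1,\dots,\ell_5)$ & $f^\star(0)$ & Range of $\delta$ & $(h,j)$ in~\cite{K}\\
\hline
$\emptyset$ & $(5,5,5,5,0)$ & $32/182$ & $[0,4]/182$ & $(0,0)$\\
$\{3\}$ & $(5,5,5,4,1)$ & $32/181$ & $[4,8]/181$ & $(1,1)$\\
$\{2\}$ & $(5,5,4,5,1)$ & $32/179$ & $[8,12]/179$ & $(2,1)$\\
$\{2,3\}$ & $(5,5,4,4,2)$ & $32/178$ & $[12,16]/178$ & $(2,2)$\\
$\{1\}$ & $(5,4,5,5,1)$ & $32/175$ & $[16,20]/175$ & missing\\
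$\{1,3\}$ & $(5,4,5,4,2)$ & $32/174$ & $[20,24]/174$ & $(3,1)$\\
$\{1,2\}$ & $(5,4,4,5,2)$ & $32/172$ & $[24,28]/172$ & $(3,2)$\\
$\{1,2,3\}$ & $(5,4,4,4,3)$ & $32/171$ & $[28,32]/171$ & $(3,3)$\\
\hline
\end{tabular}
\end{table}

Next take $n=6$, $m=3$ and $\delta=1/6$. Theorem~\ref{thm:BD} and the printed curve both give $f^\star(0)=8/25$. The PMF $(4,2,2,2,1,1,0)/12$ has violations only at $(\eta,\mu)=(3,3),(4,2),(5,1)$. It is thus $(\ln2,1/6)$-PDP, and its mass at zero is $1/3>8/25$. So the BD closed forms describe the MILP, and cannot be read as optima over all PDP noise.

\section{Conclusions and Future Work}
Both closed forms come from following the privacy inequalities outward from zero and summing the masses they force. This proves the SD theorem of~\cite{K} as stated and replaces its BD theorem by \eqref{eq:BD}. Two BD problems are not solved here: the MILP when $b+r\ge\bar\mu$, which \cite[Theorem~3]{K} also excludes, and the optimization over all PDP noise.

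\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:fill}}\label{app:fill}
A suitable $\lambda$ exists by continuity. Unmark every point with $tg(\eta)<\lambda$; at such a point, $tf(\eta)\le\lambda\le f(\eta+\mu)$. At any other point, $f(\eta)=g(\eta)$ and $\lambda\le tg(\eta)$, so replacing $g(\eta+\mu)$ by $\max\{g(\eta+\mu),\lambda\}$ preserves either inequality in \eqref{eq:mark}. The remaining marks thus form a marking of $f$, and their masses are unchanged.\qed

\section{Proof of Theorem~\ref{thm:SD}}\label{app:SD}
Every feasible PMF satisfies
\begin{equation}\label{eq:SDbound}
f_0\le\max\{\delta t^{1-j},\ 1/\xi_{j+1}\}\qquad\text{for all }j\in[\nu].
\end{equation}
Indeed, suppose that $f_0>\delta t^{1-j}$. If $h<j$ and $f_h\ge f_0t^h$, then $f_h>\delta$, so $h\hat\mu$ is unmarked and $f_{h+1}\ge f_0t^{h+1}$. By induction, $1\ge f_0+\dots+f_j\ge f_0\xi_{j+1}$, proving \eqref{eq:SDbound}. In (a) we have $\delta\le t^{a-1}/\xi_{a+1}$, so $j=a$ gives $f_0\le1/\xi_{a+1}$. In (b) we have $\delta>t^a/\xi_{a+2}$, so $j=a+1$ gives $f_0\le\delta t^{-a}$. These are the stated values.

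The stated masses sum to $1$; in (b), those with $h\le a$ sum to $\delta/\dl_k$. They have the form $pt^h$ for $h\le a$ and $p't^h$ for $h>a$. Here $0\le p'\le p$, because $p'=0$ in (a), while $p\,\xi_{\nu+1}\ge p\,\xi_{a+2}>1$ in (b). So the masses are nonincreasing, and the passage from $f_\nu$ back to $f_0$ is no violation. If $k=0$ there is no violation at all. Otherwise the only possible one is at $a\hat\mu$, whose mass is $\dl_k\le\delta$ in (a) and $\delta$ in (b).\qed

\section{Proof of Lemma~\ref{lem:exchange}}\label{app:exchange}
Among the sets $T\subseteq[b]_+$ with $|T|\le|S|+1$ and remainder $R=W_S+E-W_T\ge0$, choose one minimizing $R/(1-t)^{|T|}$. By \eqref{eq:WZ},
\[
Z_T-Z_S=(|T|-|S|)\,t^{b+1}-tE+tR.
\]
If $|T|=|S|+1$, comparison with the candidate $S$ gives $R\le(1-t)E$, and the claim follows.

If $|T|\le|S|$, it suffices to show that $R<t^b$. Otherwise, since $R<1$, some $j\in[b]_+$ satisfies $t^j\le R<t^{j-1}$. If $j\notin T$, inserting it leaves the remainder $0\le R-t^j<(1-t)R$. If $j\in T$, deleting it leaves $R+t^j\le2R<R/(1-t)$. Either move contradicts minimality.\qed

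\section{Proof of Theorem~\ref{thm:BD}}\label{app:BD}
\textbf{Attainment.} In $s_S$, mark the last point of step $i$ for each $i\in S$, at cost $W_S$. We check \eqref{eq:mark}. A marked point is at most $(b-1)m$, so the next $m$ points lie in later steps. For an unmarked point in step $i<b$, the next $m$ points lie in steps $i$ and $i+1$: either $\ell_{i+1}=m$, or $\ell_{i+1}=m-1$ and the point is not last in its step. For a point in step $b$ or $b+1$, it is enough that all values are at least $t^{b+1}$.

Lemma~\ref{lem:fill} therefore applies to $p_Ss_S$. It also applies to $\delta\mathbf 1_{\{0\}}$, with only $0$ marked. Filling does not decrease the mass at zero, so the optimum is at least the right side of \eqref{eq:BD}.

\medskip\noindent
\textbf{Upper bound.} Let $f$ be a PMF with a marking of cost at most $\delta$, and suppose that $p=f(0)>\delta$. Put $x=f/p$. Then $x(0)=1$, the total mass of $x$ is $1/p$, and its marked mass is at most $\delta/p<1$. It suffices to find $T\subseteq[b]_+$ with
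\begin{equation}\label{eq:goal}
W_T\le\delta/p,\qquad Z_T\le1/p.
\end{equation}
Deleting $b$ from $T$ preserves both inequalities, and they then say that $p\le p_T$.

Start from the unmarked point $\eta_0=0$. For $i\in[b]_+$, let $\eta_i$ be the largest unmarked point not exceeding $\eta_{i-1}+m$, and put $d_i=\eta_{i-1}+m-\eta_i$. There is no wraparound, as $\eta_{i-1}+m\le im\le n$. Assume inductively that $x(\eta_{i-1})\ge t^{i-1}$. Then $x\ge t^i$ on $(\eta_{i-1},\eta_{i-1}+m]$. The last $d_i$ points of this interval are marked, so reading \eqref{eq:mark} backwards with shift $1$ gives
\begin{equation}\label{eq:run}
x(\eta_{i-1}+m-k)\ge t^{i-k}\qquad(0\le k<d_i).
\end{equation}
Marked values are below $1$, whence $d_i\le i<m$. Thus $\eta_i>\eta_{i-1}$ and $x(\eta_i)\ge t^i$, which continues the induction.

Consider the consecutive intervals $I_1=(0,m]$ and $I_{i+1}=(\eta_{i-1}+m,\eta_i+m]$ for $i\in[b]_+$. We have $|I_{i+1}|=m-d_i$, and $x\ge t^i$ on $I_i\cap[n]$ for all $i\le b+1$. The choice of $\eta_{i-1}$ and the inequality $\eta_i>\eta_{i-1}$ place $\eta_i$ in $I_i$, so the points in \eqref{eq:run} also lie in $I_i$. With $D=\sum_id_i$, the last interval ends at $n+m-r-D$. We discard its points beyond $n$ and sum the lower bounds:
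\begin{align}
\frac1p&\ge1+mt+\sum_{i=1}^b(m-d_i)t^{i+1}-\max\{m-r-D,0\}\,t^{b+1}
 +\sum_{i=1}^b\sum_{0\le k<d_i}(t^{i-k}-t^i)\notag\\
&=Z_\emptyset+\min\{D,m-r\}\,t^{b+1}
 +\sum_{i=1}^b\sum_{0\le k<d_i}\bigl(t^{i-k}-t^i-t^{i+1}\bigr).\label{eq:sum}
\end{align}

Let $S=\{i:d_i\ge1\}$ and $E=\sum_i\sum_{1\le k<d_i}t^{i-k}$. By \eqref{eq:run},
\[
W_S+E\le\delta/p<1.
\]
In \eqref{eq:sum}, the terms with $k=0$ sum to $-tW_S$, and each term with $k\ge1$ is at least $(1-t-t^2)t^{i-k}$. Since $m-r>b\ge|S|$, the number $\min\{D,m-r\}$ is at least $|S|$, and at least $|S|+1$ if $E>0$. Consequently
\[
\frac1p\ge Z_S+t^{b+1}\mathbf 1_{\{E>0\}}+(1-t-t^2)E.
\]
If $E=0$ or $t\le1/2$, then $T=S$ satisfies \eqref{eq:goal}. Otherwise $1/p\ge Z_S+t^{b+1}-t^2E$, and Lemma~\ref{lem:exchange} supplies $T$.\qed

\end{document}
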